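# A short proof of the risk bound for a wavelet threshold estimator of a mixture component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Pokhyl'ko's bound $N^{-2s/(2s+1)}(\ln N)^{(2-r)/2}$ for the mean square risk of the hard threshold estimator of a component of a mixture with varying concentrations. The wavelets and the Besov classes $B_r^{sq}$, $1\le q\le r\le 2$, $s>1/r$, are those of the original theorem. The proof rests on one elementary inequality for a thresholded sum and gives an explicit admissible threshold constant. This constant can be chosen independently of the sample size $N$ if the weights of the estimator are bounded and its finest level $j_1$ satisfies $j_12^{j_1}=O(N)$. We also show that neither of these two conditions can be omitted from that assertion.

2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 42C40.

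*Key words and phrases.* Wavelets, hard thresholding, mixtures with varying concentrations.

## 1. Introduction

This paper contains a new proof of the main result of Pokhyl'ko [1, Theorem 4], which bounds the risk of a wavelet threshold estimator of one component of a mixture. The weights of that estimator are due to Maĭboroda [2]. For identically distributed data, threshold estimators of a density are treated in [3] and [4]. The mixture problem is studied further in [5].

The proof in [1] follows [3]. It splits the error according to the sizes of both the true and the empirical coefficients, counts the coefficients, and combines the Rosenthal, Cauchy–Schwarz, and Bernstein inequalities. A more economical splitting is the deterministic lemma of Delyon and Juditsky [6], and the first half of our Lemma 1 is a version of it. Oracle inequalities that need no restriction on the support were proved by Reynaud-Bouret and Rivoirard [7] and, for densities, in [8]. These approaches still require a deviation inequality and a further moment estimate for the error on the exceptional event.

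Our simplification is to bound that error directly by $e^{\lambda\xi}+e^{-\lambda\xi}-2$, where $\xi$ is the noise in the coefficient. The usual estimate of a moment generating function, familiar from the proof of Bernstein's inequality, then gives a remainder proportional to the second moment of the coefficient. Such remainders can be summed at once. No tail probability, fourth moment, union bound, count of coefficients, or embedding theorem is needed. Apart from Parseval's identity, the only result we quote is the standard decay of the wavelet coefficients of a Besov function.

The theorem in [1] asserts that the bound holds once the threshold constant exceeds some $c_0$, without saying on what $c_0$ depends. The value required by the proof in [1] tends to infinity with $N$. We prove the theorem under its original assumptions, with an explicit $c_0$ that is at most four times that value and that stays bounded when the weights are bounded and $j_12^{j_1}=O(N)$. If the statement in [1] is read as promising constants independent of $N$ with no further conditions, then it is false.

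Sections 2–4 contain the notation and two lemmas, and the theorem is proved in Section 5. In Section 6, which is not needed for the proof, we show that the dependence of $c_0$ on $j_1$ and on the weights cannot be removed.

## 2. Setting of the problem

We observe independent random variables $X_1,\dots,X_N$, $N\ge2$, with densities
$$
f_i=\sum_{u=1}^M w_u(i)\,p_u,\qquad i=1,\dots,N .
$$
The concentrations $w_u(i)\ge0$ are known, and $\sum_u w_u(i)=1$. The densities $p_u$ are unknown, and one of them, $p_l$, is to be estimated.

Write $\langle x,y\rangle_N=N^{-1}\sum_i x_iy_i$. As in [1] and [2], the vector of weights $a=(a_1,\dots,a_N)$ minimizes $\langle a,a\rangle_N$ subject to
$$
\langle a,w_u\rangle_N=\delta_{ul},\qquad u=1,\dots,M, \tag{1}
$$
and we assume that these equations have a solution. Put
$$
A=\langle a,a\rangle_N,\qquad m=\max_i|a_i| .
$$
Since $1=\langle a,w_l\rangle_N\le\sqrt A$, we have $\max(A,1)=A$. Clearly $A\le m^2\le NA$.

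## 3. Auxiliary results

Let $\phi$ and $\psi$ be the father and mother wavelets of a real orthonormal basis of $\mathcal L_2(\mathbf R)$. We write $g_{jk}(x)=2^{j/2}g(2^jx-k)$. The following condition is assumed throughout.

**Condition W.** The functions $\phi$ and $\psi$ are bounded and compactly supported, and $\phi^{(Q+1)}$ is bounded for some integer $Q\ge0$.

In particular,
$$
\Theta:=\max_{g\in\{\phi,\psi\}}\ \sup_x\sum_{k\in\mathbf Z}g^2(x-k)<\infty .
$$
Denote the norm of the Besov space $B_r^{sq}(\mathbf R)$ by $\|\cdot\|_{srq}$, and put
$$
\sigma=s+\frac12-\frac1r,\qquad \alpha=\frac{s}{2s+1},\qquad \gamma=\frac{2-r}{2}.
$$

**Proposition A** ([3, Chapter 9, p. 123]). *Let $0<s<Q+1$ and $1\le r,q\le\infty$. There is a constant $b$ such that the sequences $\beta_j=(\int f\psi_{jk})_{k\in\mathbf Z}$ satisfy*
$$
\|\beta_j\|_{r}\le b\,\|f\|_{srq}\,2^{-j\sigma},\qquad j\ge0,
$$
*for all $f\in B_r^{sq}(\mathbf R)$.*

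The next lemma is the main step of the proof.

**Lemma 1.** *Let $\lambda>0$, and let $Y_1,\dots,Y_N$ be independent random variables with $\lambda|Y_i|\le1$. Put $Y=\sum_iY_i$, $\beta=\mathsf EY$, and $v=\sum_i\mathsf EY_i^2$. Then, for $t>0$ and $1\le r\le2$,*
$$
\mathsf E\big(Y\mathbb 1_{|Y|>t}-\beta\big)^2\le(2t)^{2-r}|\beta|^r+72\,v\,e^{\lambda^2v-\lambda t/4}.
$$

*Proof.* Put $\xi=Y-\beta$ and $D=|Y\mathbb 1_{|Y|>t}-\beta|$. Thresholding moves $Y$ by at most $t$, so $D\le t+|\xi|$.

If $|\xi|>t/2$, this gives $D\le3|\xi|$. If $|\xi|\le t/2$, it gives $D\le2t$, and in this case also $D\le|\beta|$. Indeed, either $Y$ is discarded and $D=|\beta|$, or $Y$ is kept and $D=|\xi|\le t/2<|\beta|$. Hence, in all cases,
$$
D^2\le(2t)^{2-r}|\beta|^r+9e^{-\lambda t/4}\,\xi^2e^{\lambda|\xi|/2}. \tag{2}
$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathsf Ee^{\pm\lambda Y_i}\le\exp(\pm\lambda\mathsf EY_i+\lambda^2\mathsf EY_i^2)$. By independence, $\mathsf Ee^{\pm\lambda\xi}\le e^{\lambda^2v}$. Further, for $x\ge0$,
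$$
xe^{x/2}\le(e^{x/2}-e^{-x/2})(e^{x/2}+e^{-x/2})=e^x-e^{-x}.
$$
Squaring this inequality at $x=\lambda|\xi|/2$, we get
$$
\mathsf E\,\xi^2e^{\lambda|\xi|/2}\le\frac4{\lambda^2}\,\mathsf E\big(e^{\lambda\xi}+e^{-\lambda\xi}-2\big)\le\frac8{\lambda^2}\big(e^{\lambda^2v}-1\big)\le8ve^{\lambda^2v}.
$$
It remains to take expectations in (2). $\square$

## 4. Linear estimators of the coefficients

The coefficients $\alpha_{jk}=\int\phi_{jk}p_l$ and $\beta_{jk}=\int\psi_{jk}p_l$ are estimated by
$$
\hat\alpha_{jk}=\frac1N\sum_{i=1}^Na_i\phi_{jk}(X_i),\qquad \hat\beta_{jk}=\frac1N\sum_{i=1}^Na_i\psi_{jk}(X_i).
$$

**Lemma 2.** *Assume that $\|p_u\|_\infty\le C^*$ for all $u$. Then $\mathsf E\hat\alpha_{jk}=\alpha_{jk}$ and $\mathsf E\hat\beta_{jk}=\beta_{jk}$. For $g\in\{\phi,\psi\}$, the numbers $v_{jk}(g)=N^{-2}\sum_ia_i^2\,\mathsf Eg_{jk}^2(X_i)$ satisfy*
$$
v_{jk}(g)\le\frac{C^*A}{N},\qquad \sum_{k\in\mathbf Z}v_{jk}(g)\le\frac{\Theta\,2^jA}{N}.
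$$

*Proof.* By (1), $N^{-1}\sum_ia_if_i=p_l$, so both estimators are unbiased. The first inequality follows from $f_i\le C^*$ and $\|g_{jk}\|_2=1$. The second follows from $\sum_kg_{jk}^2\le\Theta2^j$. $\square$

## 5. The threshold estimator and its risk

Given integers $0<j_0\le j_1$ and thresholds $t_j>0$, the estimator of [1] is
$$
\hat p_l^*=\sum_{k\in\mathbf Z}\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_{k\in\mathbf Z}\hat\beta^*_{jk}\psi_{jk},\qquad \hat\beta^*_{jk}=\hat\beta_{jk}\mathbb 1_{|\hat\beta_{jk}|>t_j}.
$$
The relation $x\simeq y$ means that $x/y$ lies between two positive constants.

**Definition 1.** Let $\mathcal F$ be the class of densities $f$ with $\|f\|_{srq}\le M^*$, $\|f\|_\infty\le C^*$, and $\operatorname{diam}\operatorname{supp}f\le L$.

**Theorem 1.** *Suppose that*

1. *Condition W holds;*
2. *$t_j=c\sqrt{j/N}$;*
3. *$1\le q\le r\le2$, $\ 1/r<s<Q+1$, $\ 2^{j_0}\simeq N^{1/(2s+1)}$, and $2^{j_1}\ge N^{\alpha/\sigma}$.*

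*Put*
$$
c_0=8\max\Big\{\sqrt{C^*A},\ \ m\|\psi\|_\infty\sqrt{j_12^{j_1}/N}\Big\}. \tag{3}
$$
*Then, for all $c\ge c_0$,*
$$
\sup_{p_1,\dots,p_M\in\mathcal F}\mathsf E\|\hat p_l^*-p_l\|_2^2\le K\big(A+c^{2-r}(\ln N)^{\gamma}\big)N^{-2\alpha}, \tag{4}
$$
*where $K$ depends only on $\phi,\psi,s,r,q,M^*$, and the constants in the relation $\simeq$. In particular, with $C=K(2+c^{2-r})$,*
$$
\sup_{p_1,\dots,p_M\in\mathcal F}\mathsf E\|\hat p_l^*-p_l\|_2^2\le C\,N^{-2s/(2s+1)}(\ln N)^{(2-r)/2}\max\big(\langle a,a\rangle_N,1\big). \tag{5}
$$

*Proof.* For $j_0\le j\le j_1$, apply Lemma 1 with
$$
Y_i=a_i\psi_{jk}(X_i)/N,\qquad t=t_j,\qquad \lambda=8\sqrt{jN}/c .
$$
The second term in (3) ensures that $\lambda|Y_i|\le1$. The first term and Lemma 2 give $\lambda^2v_{jk}(\psi)\le j$. Since $\lambda t_j/4=2j$, we obtain
$$
\mathsf E(\hat\beta_{jk}^*-\beta_{jk})^2\le(2t_j)^{2-r}|\beta_{jk}|^r+72e^{-j}v_{jk}(\psi).
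$$

Put $B=bM^*$. Since $r\le2$, Proposition A gives $\|\beta_j\|_2\le\|\beta_j\|_r\le B2^{-j\sigma}$. Also $\operatorname{Var}\hat\alpha_{j_0k}\le v_{j_0k}(\phi)$. By Parseval's identity and Lemma 2,
$$
\begin{aligned}
\mathsf E\|\hat p_l^*-p_l\|_2^2
&=\sum_k\operatorname{Var}\hat\alpha_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\mathsf E(\hat\beta_{jk}^*-\beta_{jk})^2+\sum_{j>j_1}\|\beta_j\|_2^2\\
&\le\frac{\Theta A}{N}\Big(2^{j_0}+72\sum_{j\ge1}(2/e)^j\Big)+B^r\sum_{j\ge j_0}(2t_j)^{2-r}2^{-jr\sigma}+B^2\sum_{j>j_1}2^{-2j\sigma}\\
&\le K_1\Big(\frac{A2^{j_0}}{N}+c^{2-r}\Big(\frac{j_0}{N}\Big)^{\gamma}2^{-j_0r\sigma}+2^{-2j_1\sigma}\Big).
\end{aligned}
$$
In the middle series we used $j\le j_0(1+j-j_0)$ and $\sum_{i\ge0}(1+i)^\gamma2^{-ir\sigma}<\infty$.

By assumption 3 and the identity $\gamma+r\sigma/(2s+1)=2\alpha$,
$$
\frac{2^{j_0}}N\simeq N^{-2\alpha},\qquad N^{-\gamma}2^{-j_0r\sigma}\simeq N^{-2\alpha},\qquad 2^{-2j_1\sigma}\le N^{-2\alpha},\qquad j_0\le K_2\ln N .
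$$
This proves (4), since $A\ge1$. Inequality (5) follows because $(\ln N)^\gamma\ge1/2$. $\square$

**Remark 1.** If $m=O(1)$ and $j_12^{j_1}=O(N)$, then $c_0=O(1)$, so (5) holds with $c$ and $C$ independent of $N$.

The condition on $j_1$ covers the smallest level allowed by assumption 3, because $\alpha<1/2<\sigma$. It also covers the choice $2^{j_1}\simeq N/\ln N$ of [4].

The condition on $m$ holds if the least eigenvalue of the Gram matrix $\Gamma_N=(\langle w_u,w_{u'}\rangle_N)$ is bounded away from zero. Indeed, $a_i=\sum_u(\Gamma_N^{-1})_{lu}w_u(i)$ is a convex combination of entries of $\Gamma_N^{-1}$.

**Remark 2.** At the end of the proof in [1], $c$ is increased until a Bernstein bound falls below $2^{-4j}$ for all $j_0\le j\le j_1$. In our notation this requires
$$
c^2\ge8\ln2\,\Big(C^*A+\tfrac23\,c\,\|\psi\|_\infty\sqrt{Aj_12^{j_1}}\Big),
$$
and therefore $c\ge2\max\{\sqrt{C^*A},\ \|\psi\|_\infty\sqrt{Aj_12^{j_1}}\}$. The last expression tends to infinity with $N$, and it is at least $c_0/4$ because $m^2\le NA$.

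**Remark 3.** The proof does not use the bound on the supports, the smoothness of the components other than $p_l$, or the inequality $q\le r$. These assumptions may be dropped from Theorem 1.

## 6. The dependence of the threshold constant on the sample size

We now show that neither condition in Remark 1 can be omitted. Let all the components equal one density $p\in\mathcal F$ that is bounded away from zero on some interval. Every member of $\mathcal F$ has this property, since it has a continuous version when $s>1/r$.

**Proposition 1.** *Let assumptions 1–3 of Theorem 1 hold, and let $c>0$ be fixed.*

(a) *If $m=O(1)$ and $j_12^{j_1}/N$ is unbounded, then $\limsup_N N^{\varepsilon}\,\mathsf E\|\hat p_l^*-p\|_2^2=\infty$ for every $\varepsilon>0$.*

(b) *Let $M=2$, $l=1$, $w_2(1)=1$, and $w_2(i)=N^{-1/2}$ for $i\ge2$. Then $A\to2$, but $\mathsf E\|\hat p_1^*-p\|_2^2\ge C'N^{\alpha/\sigma-1}$ for some $C'>0$ and all large $N$.*

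By part (a) and Remark 1, for bounded weights, (5) holds with constants independent of $N$ if and only if $j_12^{j_1}=O(N)$. If $r<2$, then $\alpha/\sigma-1>-2\alpha$. In that case part (b) shows that boundedness of $A$ cannot replace boundedness of $m$, whatever admissible $j_1$ is used.

*Proof.* Changing the sign of $\psi$ if necessary, choose $\kappa>0$ such that $\{\psi\ge\kappa\}$ has positive measure. Put
$$
G_{jk}=\{\psi_{jk}\ge\kappa2^{j/2}\},\qquad S_{jk}=\operatorname{supp}\psi_{jk}.
$$
Consider the indices $k$ for which $S_{jk}$ lies in the interval where $p$ is bounded below. There is $\eta>0$ such that, for all large $j$, there are at least $\eta2^j$ such indices, and each of them satisfies
$$
\mathsf P(X_i\in G_{jk})\ge\eta2^{-j},\qquad \mathsf P(X_i\in S_{jk})\le2^{-j}/\eta .
$$
Only these $k$ are used below.

(a) Let $I=\{i:a_i\ge1/2\}$. By (1), $N=\sum_ia_iw_l(i)\le N/2+m|I|$, so $|I|\simeq N$.

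Fix $R\ge3$. We have $j_02^{j_0}/N\to0$, and $j2^j$ grows by a factor of at most 4 at each step. Hence, for infinitely many $N$, some $j\in[j_0,j_1]$ satisfies $R\le j2^j/N\le4R$. Take such an $N$ large, and put $n=\lceil4Nt_j2^{-j/2}/\kappa\rceil$. Then $j\le\log_2N$ and
$$
n\simeq jR^{-1/2},\qquad N2^{-j}\simeq jR^{-1},
$$
with constants independent of $R$ and $N$. Moreover, $|\beta_{jk}|\le B2^{-j\sigma}\le t_j$ for large $N$, because $\sigma>1/2$.

Let $E_k$ be the event that exactly $n$ observations with indices in $I$ fall in $G_{jk}$ and the other $N-n$ observations fall outside $S_{jk}$. On $E_k$ we have $\hat\beta_{jk}\ge n\kappa2^{j/2}/(2N)\ge2t_j$, and so $\hat\beta^*_{jk}-\beta_{jk}\ge t_j$. Using $\binom{|I|}{n}\ge(|I|/n)^n$, we get
$$
\mathsf P(E_k)\ge\Big(\frac{\eta|I|2^{-j}}{n}\Big)^n\Big(1-\frac{2^{-j}}{\eta}\Big)^N\ge\exp\big(-C_1jR^{-1/2}\ln R\big),
$$
where $C_1$ does not depend on $R$ or $N$. If $R$ is chosen large enough, the right-hand side is at least $N^{-\varepsilon/2}$. Summing over $k$, we find that for infinitely many $N$ the risk is at least
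$$
\eta2^jt_j^2N^{-\varepsilon/2}\ge\eta c^2N^{-\varepsilon/2}.
$$

(b) The vector $a$ lies in the span of $w_1$ and $w_2$, so it is constant for $i\ge2$. Equations (1) give
$$
a_1=-\frac{\sqrt N}{1-N^{-1/2}},\qquad a_i=\frac{N}{(N-1)(1-N^{-1/2})},\quad i\ge2,
$$
whence $A\to2$.

Take $j=j_1$ and condition on the event $X_1\in G_{jk}$. The conditional mean of $\hat\beta_{jk}-\beta_{jk}$ equals that of $a_1(\psi_{jk}(X_1)-\beta_{jk})/N$. We have $|\beta_{jk}|\le\|p\|_2$ and $|\hat\beta^*_{jk}-\hat\beta_{jk}|\le t_j$. Therefore, for large $N$, the conditional mean of $\hat\beta^*_{jk}-\beta_{jk}$ has absolute value at least
$$
N^{-1/2}\big(\kappa2^{j/2}-\|p\|_2-c\sqrt j\big)\ge\tfrac12\kappa2^{j/2}N^{-1/2}.
$$
By Jensen's inequality, $\mathsf E(\hat\beta^*_{jk}-\beta_{jk})^2\ge\eta\kappa^2/(4N)$. Summing over $k$, we see that the risk is at least $\eta^2\kappa^22^{j_1}/(4N)$. It remains to recall that $2^{j_1}\ge N^{\alpha/\sigma}$. $\square$
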